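\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Extension of coupling to overlapping marginal tables]{Extension of coupling to overlapping marginal tables: the price of an exact fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sample of complete records is often combined with published marginal tables into one joint distribution that reproduces the tables. Kim, Kim and Park do this for one-way marginals by optimal transport projection. We ask how accurate any such extension can be. We observe $m$ i.i.d.\ records of a fixed number $K$ of variables, each with $s$ categories, and the tables are known exactly. Accuracy is the expected absolute error on a fixed event, in the worst case over the event and the law; for the raw sample it is at most $m^{-1/2}$. If all $k$-way tables are prescribed, $2\le k<K$, and $m\ge s^k\log^2 s$, we prove that the optimal error has order
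\[
\frac1{\sqrt m}+\sqrt{\frac{s^k}{m\log(2+m/s^k)}}.
\]
Projection for the Hamming cost has error $O(\sqrt{s^k/m})$, so it can be improved by at most the square root of a logarithm. For every cyclic family of tables, an extension needs $\exp(\Omega(s^2))$ records to regain the rate of the raw sample. For an acyclic family whose largest table is $k$-way, $1\le k<K$, the optimal error has order $\min\{1,m^{-1/2}+s^k/m\}$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Statistical agencies release complete records for a small sample and marginal tables for the whole population. Kim, Kim and Park \cite{KKP} merge the two by projecting the empirical law of the sample, in Wasserstein distance, onto the couplings of the published one-way marginals. They compute the projection as a \emph{shadow} \cite{EN}; its stability is studied further in \cite{Kim}. On categorical survey data they find that it generally gives shorter confidence intervals than the sample alone.

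The attraction of their approach is that the output is a single probability distribution. It has no negative weights, it agrees with the published figures, and it can be used afterwards for any question. Their limit theory keeps the number of categories fixed and uses one-way marginals. Published data, however, include variables with many categories and cross-tabulations that overlap. This raises the question of the present paper: how accurately can one distribution that fits all the tables answer each question put to it?

Fitting a sample to known totals goes back to raking and calibration \cite{DS,DSa}, whose first-order asymptotics are treated in \cite{BRW,AB}. The closest finite-sample result we know is by Liu, Mehta, Pal and Harchaoui \cite{LMPH}. They bound the mean squared error of raking to two marginals on $s$ categories, assuming that the sample size $m$ is at least of order $s^3\log m$. We use the same kind of per-query criterion as Abowd et al.\ \cite{Abowd}, who show that nonnegativity has a price under differential privacy. The conflict between exact unbiasedness and staying in a convex set appears in \cite{Hoe} and in the theory of Bernoulli factories for polytopes \cite{NPS}. Finally, De Loera and Onn \cite{DO} show that three-way tables with fixed two-way margins can represent every rational polytope, which suggested our lower bound. None of these works gives a minimax rate for our problem, and to our knowledge the rates below are new.

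\subsection{Overview of Our Approach}
Let $\pi$ be an unknown law on $\cZ=[s]^K$, where $s\ge2$. Let $Z_1,\dots,Z_m$ be i.i.d.\ from $\pi$, with empirical law $\pi_m$. Fix a family $\cH$ of proper subsets of $[K]$ that covers $[K]$, and put $k=\max_{e\in\cH}|e|$. For each $e\in\cH$ we are given the marginal of $\pi$ on the variables in $e$. Write $b$ for this list of tables and $\Pi(b)$ for the set of nonnegative measures having them. The family of singletons gives the finite-support setting of \cite{KKP} with unlimited marginal data.

An \emph{extension rule} is an estimator $\hat\pi=\hat\pi(b,Z_1,\dots,Z_m)$ with values in $\Pi(b)$. Its risk and the minimax risk are
\[
\cR(\hat\pi)=\sup_\pi\ \max_{f:\cZ\to[0,1]}\E_\pi|\hat\pi f-\pi f|,
\qquad \cR_\cH(m,s)=\inf_{\hat\pi}\cR(\hat\pi).
\]
By convexity the maximum is attained at an indicator, and randomized rules are no better. The maximum is outside the expectation, so $\pi_m$, which ignores the tables, has risk at most $1/(2\sqrt m)$ for every $s$. Any excess is the price of fitting the tables.

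Our contributions are the following.
\begin{enumerate}
\item[(i)] We prove a lower bound for every rule and every cyclic family (Theorem~\ref{thm:lower}). Through a chain of doublings, the nonnegativity of a cell too rare to be observed imposes a one-sided constraint on a common cell, and this forces a bias. We fold about $s^d/\log(m/s^d)$ such chains into one $(d+1)$-way table.
\item[(ii)] We prove an upper bound for every family when $m\ge s^k\log^2s$ (Theorem~\ref{thm:upper}). It matches (i), including the logarithm, when all $k$-way tables are prescribed and $k\ge2$. The logarithm comes from the fact that linearly independent integer vectors have Gram determinant at least one.
\item[(iii)] For acyclic families the same estimator, with another step size, attains the optimal rate $\min\{1,m^{-1/2}+s^k/m\}$ (Theorem~\ref{thm:acyclic}). For one-way marginals every shadow has risk at least of order $\min\{1,\sqrt{s/m}\}$ (Proposition~\ref{prop:proj}).
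\end{enumerate}

\subsection{Organization}
Section~\ref{sec:prelim} recalls acyclicity and fixes notation, and Section~\ref{sec:main} states the results. The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:concl} lists what remains open. Two auxiliary lemmas are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Review: Acyclic Families}
Join two variables by an edge if some member of $\cH$ contains both. For $d\ge2$, a \emph{hole of order $d$} is a set of $d+1$ variables that lies in no member of $\cH$, although each of its $d$-element subsets does. A chordless cycle of length at least four also counts as a hole of order $2$. We call $\cH$ \emph{cyclic} if it has a hole, and \emph{acyclic} otherwise. Thus acyclic means conformal and chordal, which is equivalent to the usual definitions \cite{BFMY}.

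We use Vorob'ev's theorem \cite{Vor}: if $\cH$ is acyclic, then nonnegative tables indexed by $\cH$ that have equal total mass and agree on their overlaps are the marginals of a nonnegative measure.

\subsection{Notation}
Let $J=|\cH|$, and let $S=\sum_{e\in\cH}s^{|e|}$ be the number of table entries, so that $s^k\le S\le Js^k$. Let $a(z)\in\{0,1\}^S$ indicate the entries to which the cell $z$ contributes; then $|a(z)|^2=J$. For a signed measure $\rho$ write $\rho f=\int f\,d\rho$ and $A\rho=\int a\,d\rho$, and let $v\rho$ be the measure with density $v$ with respect to $\rho$. Thus $b=A\pi$ and $\Pi(b)=\{\rho\ge0:A\rho=b\}$. Put
\[
H=\int aa^\top d\pi,\qquad D(\rho)=\min_{\rho'\in\Pi(b)}\|\rho-\rho'\|_1 .
\]
The function $D$ is convex and $1$-Lipschitz. We write $H^+$ for the pseudoinverse and $\preceq$ for the positive semidefinite order. Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K$.

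\section{Main results}\label{sec:main}

\subsection{Minimax rates}

\begin{theorem}[Lower bound for cyclic families]\label{thm:lower}
If $\cH$ has a hole of order $d$, then for all $s\ge2$ and $m\ge1$,
\[
\cR_\cH(m,s)\gtrsim\frac1{\sqrt m}+\min\Bigg\{1,\sqrt{\frac{s^d}{m\log(2+m/s^d)}}\Bigg\}.
\]
\end{theorem}

\begin{theorem}[Upper bound for all families]\label{thm:upper}
For every $\cH$, if $m\ge s^k\log^2s$, then
\[
\cR_\cH(m,s)\lesssim\frac1{\sqrt m}+\sqrt{\frac{s^k}{m\log(2+m/s^k)}}.
\]
\end{theorem}

In this range of $m$ the two bounds match whenever $\cH$ has a hole of order $k$. This covers the family of all $k$-way tables for $2\le k<K$, and every family of two-way tables whose graph contains a cycle.

\begin{theorem}[Acyclic families]\label{thm:acyclic}
If $\cH$ is acyclic, then for all $s\ge2$ and $m\ge1$,
\[
\cR_\cH(m,s)\asymp\min\Big\{1,\frac1{\sqrt m}+\frac{s^k}m\Big\}.
\]
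More precisely, for each $\varepsilon\in(0,1/2]$ there is a rule such that, for every $\pi$ and every $f:\cZ\to[0,1]$,
\begin{equation}\label{eq:acyclic}
\E|\hat\pi f-\pi f|\le\sqrt{\frac{(1+2\varepsilon)\Var_\pi f}{m}}+\frac{4JS}{\sqrt\varepsilon\,m}.
\end{equation}
\end{theorem}

The next statement is immediate from the three theorems.

\begin{corollary}[Sample complexity]
Fix $\cH$ and let $s,m\to\infty$. If $\cH$ is acyclic, then $\cR_\cH(m,s)=O(m^{-1/2})$ if and only if $m=\Omega(s^{2k})$. If $\cH$ is cyclic, this rate requires $\log m=\Omega(s^2)$. If $\cH$ has a hole of order $k$, it holds if and only if $\log m=\Omega(s^k)$.
\end{corollary}

\begin{remark}[Statistical interpretation]
Take three variables. With the tables $\{1,2\}$ and $\{2,3\}$, of order $s^4$ records give root-$m$ accuracy. Adding the table $\{1,3\}$ raises this to $\exp(\Theta(s^2))$. No single query is hard: moving $\pi_mf$ to the nearest value attained on $\Pi(b)$ only reduces its error. The difficulty is that one distribution must serve for all $f$.
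\end{remark}

\subsection{Optimal transport projection}
The projection of \cite{KKP} makes sense for any $\cH$: minimize $\mathcal W_p(\cdot,\pi_m)$ over $\Pi(b)$. For one-way marginals, the shadow and the entropic shadow of \cite{KKP} both have the form
\begin{equation}\label{eq:shadow}
\hat\pi=\int\kappa_1(\cdot\mid z_1)\otimes\dots\otimes\kappa_K(\cdot\mid z_K)\,\pi_m(dz)
\end{equation}
with data-dependent Markov kernels $\kappa_i$.

\begin{proposition}[Projection and shadow]\label{prop:proj}
\textup{(i)} Let $1\le p<\infty$ and give each variable the discrete metric, so that $\mathcal W_p^p$ has the Hamming cost. For every $\cH$, every choice of projection has $\cR(\hat\pi)\lesssim\sqrt{s^k/m}$.

\textup{(ii)} For one-way marginals, every extension rule of the form \eqref{eq:shadow} has $\cR(\hat\pi)\gtrsim\min\{1,\sqrt{s/m}\}$.
\end{proposition}

\begin{proof}
(i) We have $\frac12\|\rho-\rho'\|_1\le\mathcal W_p^p(\rho,\rho')\le\frac K2\|\rho-\rho'\|_1$, so $\|\hat\pi-\pi_m\|_1\le KD(\pi_m)$. Apply Lemma~\ref{lem:vc} with $v=1$.

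(ii) Let $\pi$ be uniform on the diagonal and let $\nu$ be the common marginal of $\pi_m$. The first marginal of $\hat\pi$ is uniform, so $\nu(x)\kappa_1(y\mid x)\le\min\{\nu(x),1/s\}$. Hence $\hat\pi(z_1=z_2)\le\sum_x\min\{\nu(x),1/s\}$. The error on this event is therefore at least $\frac12\sum_x|\nu(x)-1/s|$, whose mean has order $\min\{1,\sqrt{s/m}\}$.
\end{proof}

So for one-way marginals and $m=s^2$, the shadow can be improved by a factor of order $\sqrt s$. If $\cH$ has a hole of order $k$, no rule improves on the projection in (i) by more than a factor of order $\sqrt{\log(2+m/s^k)}$.

\section{Lower bounds: hidden cells}\label{sec:lower}

We always have
\begin{equation}\label{eq:param}
\cR_\cH(m,s)\gtrsim m^{-1/2}.
\end{equation}
Indeed, the two laws $2^{-K}\big(1\pm(-1)^{z_1+\dots+z_K}/(4\sqrt m)\big)$ on $\{1,2\}^K$ have the same tables, and Le Cam's two-point bound applies to the event that $\sum_i z_i$ is even.

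\subsection{The construction}
A \emph{line sum} of an array is a sum over one coordinate with the others fixed. The line sums of a $(d+1)$-way array are its $d$-way tables. We call the values of a coordinate its \emph{labels}.

\begin{lemma}\label{lem:gadget}
For each $d\ge2$ there are constants $c_d\in(0,1]$ and $C_d$ with the following property. Let $G,l\ge1$ be integers with $G(l+1)\le c_ds^d$. Then there are arrays $v_1,\dots,v_G$ on $[s]^{d+1}$ and cells $o_g,o'_g$ such that:
\begin{enumerate}
\item[(a)] the $v_g$ have disjoint supports, zero line sums and a common norm $\|v_g\|_1\in[4,C_d]$, and $v_g(o_g)=1$, $v_g(o_g')=2^{-l}$;
\item[(b)] let $q$ equal $0$ at the cells $o'_g$ and $\sum_g|v_g|$ elsewhere; then every nonnegative array $\rho$ with the line sums of $q$ satisfies $1\le\rho(o_g)\le2$ for all $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the coordinates $0,\dots,d$. In Steps 1 and 2 we use as many labels as we like. Step 3 reduces their number to $s$.

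\emph{Step 1: one doubling.} A \emph{box} is a $d$-way array $\bigotimes_{i=1}^d(e_{u_i}-e_{u_i'})$ with $u_i\ne u_i'$, where $e_u$ is the unit vector of the label $u$. A box has zero line sums. Any array with zero line sums that vanishes outside the support of a box is a multiple of that box. We claim that there are boxes $\chi,\chi'$ with no common label in any coordinate, and boxes $\beta_1,\dots,\beta_{2d+5}$, such that
\begin{equation}\label{eq:double}
\textstyle\sum_i\beta_i=\chi'-2\chi,\qquad\chi\notin\operatorname{span}\{\beta_i\}.
\end{equation}

For $d=2$ take row labels $ij\in\{0,1\}^2$ and column labels $0,1,2$. Let $\psi$ be the array whose row $ij$ is $(0,i,i+j)$. The five boxes
\begin{gather*}
(e_{00}-e_{01})\otimes(e_1-e_0),\qquad(e_{11}-e_{10})\otimes(e_1-e_0),\\
(e_{00}-e_{10})\otimes(e_2-e_1),\qquad(e_{11}-e_{01})\otimes(e_2-e_1),\\
(e_{10}-e_{01})\otimes(e_2-e_0)
\end{gather*}
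are orthogonal to $\psi$. Their sum is $\chi'-2\chi$, where $\chi=(e_{01}-e_{00})\otimes(e_2-e_0)$ and $\chi'=(e_{11}-e_{00})\otimes(e_2-e_0)$. Also $\langle\psi,\chi\rangle=1$. For $d>2$, tensor every box with $(e_1-e_0)^{\otimes(d-2)}$ and $\psi$ with $e_1^{\otimes(d-2)}$.

To separate $\chi'$ from $\chi$, give every label a twin and extend $\psi$ so that it does not distinguish twins. Replace the $2d$ labels of $\chi'$ by their twins, one at a time. Each replacement adds to $\chi'$ a box in which one factor is the difference of two twins, and such a box is orthogonal to $\psi$. This proves \eqref{eq:double}.

\emph{Step 2: a chain.} Take copies $j=0,\dots,l-1$ of this configuration on disjoint labels. Identify the labels of $\chi'$ in copy $j$ with those of $\chi$ in copy $j+1$, so that the two boxes coincide. We obtain boxes $\chi_0,\dots,\chi_l$ and $\beta_{j,i}$ with $\sum_i\beta_{j,i}=\chi_{j+1}-2\chi_j$. Hence
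\[
\chi_0+\sum_{j<l}\sum_i2^{-j-1}\beta_{j,i}-2^{-l}\chi_l=0 .
\]
Stack the terms of this sum as slices along coordinate $0$. The resulting array $v$ has zero line sums, and $4\le\|v\|_1\le2^d(2d+7)$. Choose a cell $o$ in the first slice with $v(o)=1$ and a cell $o'$ in the last slice with $v(o')=2^{-l}$. We claim that
\begin{equation}\label{eq:amplify}
u(o)=2^lu(o')
\end{equation}
for every array $u$ with zero line sums that vanishes outside the support of $v$.

After subtracting a multiple of $v$, we may assume $u(o')=0$. Each slice of $u$ is a multiple of its box, so the last slice vanishes. Let $y_j$ be the sum of the slices of $u$ belonging to the boxes $\beta_{j,i}$. For $0\le j\le l$, the array
\[
\textstyle u(o)\chi_0+\sum_{t<j}y_t=-\sum_{t\ge j}y_t
\]
has zero line sums. It involves only labels available to both sides, which are those of $\chi_j$. So it equals $\tau_j\chi_j$, with $\tau_0=u(o)$ and $\tau_l=0$. If $\tau_{j+1}=0$, then $\tau_j\chi_j=-y_j$, and \eqref{eq:double} gives $\tau_j=0$. Thus $u(o)=0$, which proves \eqref{eq:amplify}.

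Assign \emph{level} $j$ to the labels of $\chi_j$, to the labels of copy $j$ that belong to neither $\chi_j$ nor $\chi_{j+1}$, and to the labels of the slices $\beta_{j,i}$. The first and last slices get levels $0$ and $l$. Now take $G$ chains on disjoint labels, and number their levels consecutively from $0$ to $G(l+1)-1$. Let $\Omega$ be the union of their supports. We record three properties.
\begin{itemize}
\item The labels of a cell of $\Omega$ lie in at most two consecutive levels.
\item Each coordinate has at most $N_d$ labels per level, where $N_d$ depends only on $d$.
\item A cell $z$ lies in $\Omega$ as soon as each pair $(z_0,z_i)$ occurs in a cell of $\Omega$, because the slices are product sets.
\end{itemize}

\emph{Step 3: folding.} Put $c_d=(120dN_d)^{-d}$ and $n=\lceil s/(120dN_d)\rceil$. The hypothesis gives $G(l+1)\le n^d$ and $60dN_dn\le s$. Take a Hamiltonian path of the grid $\{0,\dots,n-1\}^d$, dilate it by $3$, and traverse it in unit steps. Add a zeroth coordinate that makes the coordinate sum zero. Each step then raises one coordinate and lowers another. Split it into two moves, with the raise first.

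This gives points $p^0,\dots,p^{6(n^d-1)}$ in $\mathbb Z^{d+1}$ whose coordinate sums lie in $\{0,1\}$. Consecutive points differ in one coordinate, and each coordinate takes at most $4dn$ values. Disjoint edges of the dilated grid are at distance at least $3$, and each edge takes six moves. Therefore
\[
\|p^j-p^{j'}\|_1\le2\quad\Longrightarrow\quad|j-j'|\le12 .
\]

Rename the $t$-th label of level $j$ in coordinate $i$ as $(p^j_i,\ j\bmod15,\ t)$. This uses at most $s$ names per coordinate. Let $\Phi$ be the induced map on cells. Call the vector of first components of a renamed cell its \emph{position}. If $z\in\Omega$ has levels in $\{j,j+1\}$, then $\Phi(z)$ has position $p^j$ or $p^{j+1}$. Consequently:
\begin{itemize}
\item[$(*)$] If $z,z'\in\Omega$ and the positions of their images are at distance at most $2$, then all their levels differ by at most $14$. So $z$ and $z'$ agree in every coordinate in which $\Phi(z)$ and $\Phi(z')$ agree.
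\end{itemize}
Two positions with sums in $\{0,1\}$ that agree off one coordinate are at distance at most $1$. By $(*)$, $\Phi$ is injective on $\Omega$, and two cells of $\Omega$ lie on a line in a given direction exactly when their images do. The images $v_g,o_g,o_g'$ of the $G$ chains therefore satisfy (a).

Let $\rho\ge0$ have the line sums of $q$; in particular it charges only the names just introduced. We show that $\rho$ is supported on $\Phi(\Omega)$. Let $\Sigma$ denote the coordinate sum of the position. The function $\Sigma(\Sigma-1)$ is nonnegative, vanishes on $\Phi(\Omega)$, and is a sum of functions of at most two coordinates. Since $d\ge2$, its integral under $\rho$ is zero. So any cell $y$ charged by $\rho$ has $\Sigma\in\{0,1\}$.

Each line through such a cell $y$ is charged by $q$. Hence for each $i$ there is $z^{(i)}\in\Omega$ whose image agrees with $y$ off coordinate $i$. The positions of these images are within distance $1$ of that of $y$. By $(*)$, the label $z_r:=z_r^{(i)}$ does not depend on the choice of $i\ne r$, and the resulting cell $z$ has $\Phi(z)=y$. The pair $(z_0,z_r)$ occurs in $z^{(i)}$ for any $i\notin\{0,r\}$. Thus $z\in\Omega$.

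It follows that $\rho-q$ pulls back to an array on $\Omega$ with zero line sums on each chain. By \eqref{eq:amplify}, $\rho(o_g)-1=2^l\rho(o_g')\ge0$. Finally, the line through $o_g$ in direction $1$ has sum $2$, so $\rho(o_g)\le2$.
\end{proof}

\subsection{Cyclic case}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Make the variables outside the hole constant. If the hole is a chordless cycle, also make all its variables from the third onwards equal. The tables force every element of $\Pi(b)$ to obey these restrictions. The problem is then the one with $d+1$ variables and all $d$-way tables.

Since $\cR_\cH(m,s)$ is nonincreasing in $m$, we may assume $m\ge64s^d$. Put
\[
l=\lceil C\log(m/s^d)\rceil,\qquad G=\lfloor c_ds^d/(l+1)\rfloor .
\]
If $G=0$, the claim follows from \eqref{eq:param}. Otherwise $\mu=m/G$ satisfies $64\le\mu\le2(l+1)m/(c_ds^d)$. We fix $C=C(d)$ large enough that this implies $2^l\ge2\mu$.

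Apply Lemma~\ref{lem:gadget}, and put $W=\|q\|_1/G\in[3,C_d]$ and $\vartheta=1/(2\sqrt\mu)$. The laws
\[
\pi_\theta=\frac1{GW}\Big(q+\sum_g\theta_gv_g\Big),\qquad\theta\in\{0,\vartheta,2\vartheta\}^G,
\]
have the same tables, and each gives mass $1/G$ to the support of $v_g$. For any rule, $X_g=GW\hat\pi(o_g)-1$ lies in $[0,1]$ by Lemma~\ref{lem:gadget}(b). Its target is $GW\pi_\theta(o_g)-1=\theta_g$.

Fix $g$ and the other coordinates of $\theta$. For $t=0,1,2$ let $P_t$ be the law of the sample when $\theta_g=t\vartheta$, and put $\beta=\max_t|\E_tX_g-t\vartheta|$. Let $F$ be the event that no record equals $o_g'$ and at most $2\mu$ records lie in the support of $v_g$. A union bound and Chebyshev's inequality give
\[
P_1(F^c)\le\mu\vartheta2^{-l}/W+1/\mu\le\vartheta/2 .
\]
Since $(1\pm\vartheta)^2/(1\pm2\vartheta)\le e^{2\vartheta^2}$, every sample in $F$ satisfies $P_1\le e^{2\mu\vartheta^2}\sqrt{P_0P_2}\le2\sqrt{P_0P_2}$. As $X_g\ge0$, the Cauchy--Schwarz inequality yields
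\[
\vartheta-\beta\le\E_1X_g\le2\sqrt{\E_0X_g\,\E_2X_g}+\frac\vartheta2\le2\sqrt{\beta(2\vartheta+\beta)}+\frac\vartheta2 .
\]
This forces $\beta\ge\vartheta/50$.

Average over uniform $\theta$ and sum over $g$. For some $\theta$ we obtain $\|\E_\theta\hat\pi-\pi_\theta\|_1\ge\vartheta/(150W)$. On the fixed event $\{z:\E_\theta\hat\pi(z)>\pi_\theta(z)\}$, the bias is half of this norm. Hence $\cR(\hat\pi)\gtrsim\sqrt{G/m}$. Together with \eqref{eq:param}, this is the claim.
\end{proof}

\subsection{Acyclic case}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:acyclic}]
By \eqref{eq:param} we may assume $s\ge4$. Choose $e\in\cH$ with $|e|=k$ and a variable $i\notin e$, and make all other variables constant. Take $G=\lfloor s/2\rfloor^k$ disjoint cubes of side $2$ in $[s]^e$, and multiply each by $\{1,2\}$ in coordinate $i$. Give $G-1$ of these blocks mass $p=\frac12\min\{1/G,1/m\}$ each, and give the remaining mass to the last block. Within each block let $\pi$ be uniform on the even cells or on the odd cells, according to independent fair coins.

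The tables do not depend on the coins, and they fix the mass of each block under $\hat\pi$. A block of mass $p$ is unobserved with probability at least $1/2$, and then its coin is still fair given the data. So, on average, $\hat\pi$ puts mass at least $(G-1)p/4\gtrsim\min\{1,s^k/m\}$ outside the support of $\pi$.
\end{proof}

\section{Upper bounds: reweighting before projection}\label{sec:upper}

\subsection{The estimator}
We first move the sample towards $\Pi(b)$ without creating bias, and only then project. Assume $m\ge2$, since the case $m=1$ is trivial. Fix $\varepsilon\in(0,1/2]$, and put $\gamma=\varepsilon/J$ and $a_t=a(Z_t)$. Starting from $x_0=0$, define
\[
w_t=1-\gamma\langle a_t,x_{t-1}\rangle,\qquad x_t=x_{t-1}+w_ta_t-b .
\]
Run this recursion in all $m!$ orders of the sample, and let $\bar w_j$ be the average weight received by $Z_j$. Put $\tilde\pi=\frac1m\sum_j\bar w_j\delta_{Z_j}$. Our rule $\hat\pi$ is a nearest point to $\tilde\pi$ in $\Pi(b)$ for the norm $\|\cdot\|_1$.

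The linear feedback is adapted from the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}. The averaging argument below is modelled on the analysis of least-mean-squares by Bach and Moulines \cite{BM}. Define
\[
M_t=\gamma\sum_{i=0}^{t-1}(I-\gamma H)^i,\qquad M=\frac1m\sum_{t=0}^{m-1}M_t .
\]
Since $H\preceq JI$, we have $0\preceq HM_t=I-(I-\gamma H)^t\preceq I$.

\begin{lemma}\label{lem:walk}
Let $U=\frac1{m(m-1)}\sum_{i\ne j}\langle a_j,M(a_i-b)\rangle\delta_{Z_j}$. Then:
\begin{enumerate}
\item[(a)] $\E(\tilde\pi f-\pi f)^2\le(1+2\varepsilon)\pi(f^2)/m$ for every $f$;
\item[(b)] $\E\|A\tilde\pi-b\|_1\le\sqrt{2/\gamma}\,S/m$;
\item[(c)] the negative part of $\tilde\pi$ satisfies $\E\|\tilde\pi_-\|_1\le S/(2m)$;
\item[(d)] $\E\|\tilde\pi-(\pi_m-U)\|_1\le\sqrt{2\varepsilon S/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one order, and let $\E_{t-1}$ condition on the first $t-1$ records. With $\xi_t=w_ta_t-\E_{t-1}[w_ta_t]$ we have $x_t=(I-\gamma H)x_{t-1}+\xi_t$. Hence $\E x_t=0$, $\E[w_t\mid Z_t]=1$, and
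\begin{equation}\label{eq:sum}
\gamma\sum_{t=0}^{m-1}x_t=\sum_{t=1}^{m-1}M_{m-t}\xi_t .
\end{equation}
We claim that for all $t$,
\begin{equation}\label{eq:ind}
\E[(w_t-1)^2\mid Z_t]\le2\varepsilon,\qquad\E\xi_t\xi_t^\top\preceq2H,\qquad\E x_tx_t^\top\preceq(2/\gamma)I .
\end{equation}
The first bound implies the second. The second, at all times up to $t$, gives $\E x_tx_t^\top\preceq2H\sum_{i<t}(I-\gamma H)^{2i}\preceq(2/\gamma)I$. The third gives the first at time $t+1$, since $\gamma^2(2/\gamma)J=2\varepsilon$. As $w_1=1$, the claim follows by induction.

By Jensen's inequality it suffices to prove (a) and (b) for one order. For one order the error in the tables is $x_m/m$, so (b) follows from \eqref{eq:ind}. For (a), put $f_t=\langle a,M_{m-t}\,\pi(af)\rangle$. By \eqref{eq:sum},
\[
\sum_tw_tf(Z_t)-m\,\pi f=\sum_t\Big(w_t(f-f_t)(Z_t)-\E_{t-1}\big[w_t(f-f_t)(Z_t)\big]\Big).
\]
The map $f\mapsto f_t$ is self-adjoint on $L^2(\pi)$ and has the same nonzero eigenvalues as $HM_{m-t}$. So $\pi((f-f_t)^2)\le\pi(f^2)$. Each martingale difference therefore has variance at most $(1+2\varepsilon)\pi(f^2)$, which proves (a).

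A uniform order of the sample is obtained by inserting $Z_j$ at a uniform place in a uniform order of the other records. By \eqref{eq:sum}, $1-\bar w_j$ is the average, over orders of the other records, of
\[
\Big\langle a_j,\ \frac1m\sum_{t=1}^{m-1}M_{m-t}\xi_t\Big\rangle .
\]
Here the $\xi_t$ are computed without $Z_j$ and are independent of it. Thus
\[
\E(\bar w_j-1)^2\le\frac2{m^2}\sum_t\tr\big((HM_{m-t})^2\big)\le\frac{2S}m .
\]
Part (c) follows from $w_-\le(w-1)^2/4$.

For (d), write $\xi_t=(a_t-b)+\xi_t'$. The $\xi'_t$ are martingale differences with covariance $\preceq2\varepsilon H$. By the same computation, their contribution to $\bar w_j$ has second moment at most $2\varepsilon S/m$. After averaging over orders, the terms $a_t-b$ contribute exactly $-U$ to $\tilde\pi$.
\end{proof}

Since $\hat\pi$ is a probability measure, we may apply (a) to $f-\pi f$. For $f:\cZ\to[0,1]$ this gives
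\begin{equation}\label{eq:master}
\E|\hat\pi f-\pi f|\le\sqrt{(1+2\varepsilon)\Var_\pi f/m}+\E D(\tilde\pi).
\end{equation}
It remains to bound $\E D(\tilde\pi)$.

\begin{remark}[Computation]
By \eqref{eq:ind}, using $m$ independent random orders in place of all orders changes $\tilde\pi$ by at most $\sqrt{2\varepsilon/m}$ in expected norm. The projection is a linear program. So the rates are attained in time polynomial in $m$ and $s^K$.
\end{remark}

\subsection{Acyclic case}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:acyclic}]
Let $\rho\ge0$. Visit the $S$ entries in turn. Whenever the current measure exceeds $b$ at an entry, scale it down on the corresponding cells until it fits. This gives $0\le\rho'\le\rho$ with $A\rho'\le b$ and $\|\rho-\rho'\|_1\le\|(A\rho-b)_+\|_1$.

The tables $b-A\rho'=A(\pi-\rho')$ are nonnegative and consistent. By Vorob'ev's theorem they belong to some $\rho''\ge0$, and $\rho'+\rho''\in\Pi(b)$. Hence
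\[
D(\rho)\le2\|\rho-\rho'\|_1+1-\|\rho\|_1\le2\|A\rho-b\|_1 .
\]
Taking $\rho=\tilde\pi_+$ gives $D(\tilde\pi)\le(2J+1)\|\tilde\pi_-\|_1+2\|A\tilde\pi-b\|_1$. Now \eqref{eq:acyclic} follows from \eqref{eq:master} and Lemma~\ref{lem:walk}(b),(c).
\end{proof}

\subsection{General case}
For cyclic families, a small error in the tables need not be cheap to repair. The reweighting leaves uncorrected the directions in which $H$ has a small positive eigenvalue. The next lemma says that on most cells these directions behave like a space of dimension $S/\log T$. This is where we use that the vectors $a(z)$ are integral. The concavity step in the proof follows an argument of Anari, Oveis Gharan and Vinzant \cite{AOV}.

\begin{lemma}[Integrality]\label{lem:key}
Let $\nu\ge0$ be a measure on $\cZ$ of mass at most $1$, and put $H_\nu=\int aa^\top d\nu$. Let $T\ge2$ and $\sigma=1/(TS)$. Then
\[
\int\sqrt{a^\top\big(H_\nu^+-(H_\nu+\sigma I)^{-1}\big)a}\;d\nu\lesssim\sqrt{\frac S{\log T}} .
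\]
\end{lemma}

\begin{proof}
All sums run over the support of $\nu$. Write $a_z=a(z)$ and put
\[
q_z=\nu(z)/\sigma,\qquad x_z=\nu(z)\,a_z^\top(H_\nu+\sigma I)^{-1}a_z,\qquad y_z=\nu(z)\,a_z^\top H_\nu^+a_z .
\]
Then $0<x_z\le y_z$ and $\sum y_z\le S$. Let $F(u)=\log\det(I+\sum_zu_za_za_z^\top)$ for $u\ge0$. This function is concave in $u$. By the Cauchy--Binet formula, $e^{F}$ is a polynomial with nonnegative coefficients, so $F$ is convex in $\log u$. Its gradient with respect to $\log u$ at $u=q$ is $x$. Also $F(x)\le J\sum x_z\le JS$. Therefore
\begin{equation}\label{eq:Fup}
F(q)\le\sum_zx_z\log(q_z/x_z)+JS .
\end{equation}

Let $E=\{z:y_z\le q_z/\sqrt T\}$, so that $\nu(E^c)\le\sigma\sqrt T\,S=T^{-1/2}$. Put $y'=y$ on $E$ and $y'=x$ off $E$. The matrix with entries $\sqrt{\nu(z)\nu(z')}\,a_z^\top H_\nu^+a_{z'}$ is an orthogonal projection. The determinantal process with this kernel \cite{Lyons} contains $z$ with probability $y_z$, and the vectors $a_z$ that it selects are linearly independent. Thinning it gives a random set $Y$ with linearly independent vectors and $\mathbb P(z\in Y)=y'_z$.

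The Gram determinant of $(a_z)_{z\in Y}$ is a positive integer. By Cauchy--Binet again, $F(u)\ge\sum_{z\in Y}\log u_z$. Apply this to $u_z=1_{z\in Y}\,q_z/y'_z$, which has mean $q_z$. Concavity gives
\begin{equation}\label{eq:Flow}
F(q)\ge\sum_zy'_z\log(q_z/y_z').
\end{equation}

The function $t\mapsto t\log(q_z/t)+t$ has derivative at least $\frac12\log T$ on $(0,q_z/\sqrt T]$. So \eqref{eq:Fup} and \eqref{eq:Flow} imply
\[
\tfrac12\log T\sum_{z\in E}(y_z-x_z)\le(J+1)S .
\]
The integral in the lemma equals $\sum_z\sqrt{\nu(z)(y_z-x_z)}$. By Cauchy--Schwarz on $E$ and on $E^c$, it is at most $\sqrt{2(J+1)S/\log T}+T^{-1/4}\sqrt S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\lambda=m/S$. Since risks are at most $1$, we may assume that $\lambda$ exceeds any given constant depending on $K$. The hypothesis gives $\log|\cZ|\lesssim\sqrt\lambda$. Set
\[
T=\lambda^{1/8},\qquad\sigma=\frac1{TS},\qquad\gamma=\frac1{\sigma m},\qquad L=T^2S,\qquad\eta=T^{-1/2}.
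\]
Then $\varepsilon=\gamma J\le1/T\le1/2$. By \eqref{eq:master} and Lemma~\ref{lem:walk}(d), it suffices to prove
\begin{equation}\label{eq:goal}
\E D(\pi_m-U)\lesssim\Delta:=\sqrt{\frac S{m\log\lambda}} .
\end{equation}
Note that $\sqrt{S/(mT)}\lesssim\Delta$. The functions below are defined on the support of $\pi$. They may depend on $\pi$, because they are used only to bound a distance.

\emph{Step 1: an exact correction.} By Lemma~\ref{lem:lev} there is a function $\omega$ with values in $[0,1]$ such that, with $H_\omega=\int\omega\,aa^\top d\pi$ and $B=\{\omega<1\}$,
\[
\omega\,a^\top H_\omega^+a\le L,\qquad\pi(B)\le T^{-2}.
\]
Split the sample into parts of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, with empirical laws $P$ and $Q$. Write $\zeta=A(P-\pi)=\zeta_0+\zeta_1$, where $\zeta_0$ is the contribution of $B^c$ and $\zeta_1$ that of $B$. Then
\[
\E\zeta\zeta^\top\preceq\frac3mH,\qquad\E\zeta_0\zeta_0^\top\preceq\frac3mH_\omega,\qquad\E|\zeta_1|^2\le\frac{3J\pi(B)}m .
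\]
Define
\[
g=\omega\,a^\top H_\omega^+\zeta_0,\qquad\hat g=a^\top M\zeta .
\]
Both $\E\pi(g^2)$ and $\E\pi(\hat g^2)$ are at most $3S/m$. Since $\zeta_0$ lies in the range of $H_\omega$, we have $A(g\pi)=\zeta_0$. Hence the function $v=1-(1-\eta)(1_{B^c}+g)$ satisfies
\begin{equation}\label{eq:exact}
A\big((1-\eta)1_{B^c}P+v\pi\big)=b .
\end{equation}
Since $v=1_B+\eta1_{B^c}-(1-\eta)g$, we have $\E\pi(v^2)\lesssim1/T$, and $v\ge0$ whenever $\max g\le\eta$.

For each $z$, $g(z)$ is a centered average of at least $m/3$ i.i.d.\ variables. Before centering, each has absolute value at most $L$ and second moment at most $L$. Bernstein's inequality gives
\[
\mathbb P(\max g>\eta)\le|\cZ|e^{-m\eta^2/(10L)}=|\cZ|e^{-\lambda^{5/8}/10}\le\lambda^{-2}.
\]

\emph{Step 2: moving the correction onto the sample.} Let $\rho=(1-\eta)1_{B^c}P+vQ$. Suppose $\max g\le\eta$, an event that depends only on $P$. By \eqref{eq:exact}, $D(\rho)$ is then at most the distance from $vQ$ to $\Pi(A(v\pi))$. Lemma~\ref{lem:vc}, applied conditionally on $P$, shows that this event contributes $\lesssim\sqrt{S/(mT)}$ to $\E D(\rho)$. On the complementary event use $D(\rho)\le2+Q|v|$; by Cauchy--Schwarz it contributes $\lesssim1/\lambda$. Thus $\E D(\rho)\lesssim\Delta$.

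Now put
\[
\rho'=Q+(1-\eta)1_{B^c}(P-Q)-\hat gQ .
\]
The average of $\rho'$ over all splits of the sample is $\pi_m-U$, and $\rho-\rho'=(\hat g-(1-\eta)g)Q$. Since $D$ is convex and $1$-Lipschitz, and $Q$ is independent of $P$,
\[
\E D(\pi_m-U)\le\E D(\rho')\le\E D(\rho)+\eta\sqrt{3S/m}+\E\pi|\hat g-g| .
\]

\emph{Step 3: comparing the two corrections.} By Cauchy--Schwarz, $B$ contributes at most $2T^{-1}\sqrt{3S/m}$ to $\E\pi|\hat g-g|$. Put $R=(H+\sigma I)^{-1}$ and $R_\omega=(H_\omega+\sigma I)^{-1}$. On $B^c$,
\[
\hat g-g=a^\top(M-R)\zeta+a^\top R\zeta_1+a^\top(R-R_\omega)\zeta_0+a^\top(R_\omega-H_\omega^+)\zeta_0 .
\]
We show that each term has expected norm $\lesssim\Delta$ in $L^1(1_{B^c}\pi)$.

For the first term, consider an eigenspace of $H$ with eigenvalue $t>0$. There $I-HM$ acts as
\[
\frac1m\sum_{i<m}(1-\gamma t)^i\in\big[0,\min\{1,\sigma/t\}\big]\subset\Big[0,\frac{2\sigma}{t+\sigma}\Big],
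\]
while $I-HR$ acts as $\sigma/(t+\sigma)$. So $(M-R)H(M-R)$ acts as a number at most
\[
\frac{\sigma^2}{t(t+\sigma)^2}\le\frac1t-\frac1{t+\sigma}.
\]
At each cell the first term therefore has second moment at most $\frac3ma^\top(H^+-R)a$. Lemma~\ref{lem:key} with $\nu=\pi$ gives the required bound. In the same way, the fourth term has second moment at most $\frac3ma^\top(H_\omega^+-R_\omega)a$, and we apply Lemma~\ref{lem:key} with $\nu=\omega\pi$.

Since $RHR\preceq\sigma^{-1}I$, the second term has expected squared $L^2(\pi)$ norm at most $3J\pi(B)/(\sigma m)\le3JS/(mT)$.

For the third term put $X=H_\omega^{1/2}(R_\omega-R)H_\omega^{1/2}$, so that $0\preceq X\preceq I$. Its expected squared norm in $L^2(1_{B^c}\pi)$ is at most $\frac3m\tr X^2\le\frac3m\tr X$. Since $\tr(H_\omega R_\omega)\le\tr(HR)$,
\[
\tr X\le\tr\big((H-H_\omega)R\big)\le J\pi(B)/\sigma\le JS/T .
\]
This proves \eqref{eq:goal} and the theorem.
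\end{proof}

\section{Conclusion}\label{sec:concl}
How far extension by projection can be improved depends on how the tables overlap. For acyclic families, unbiased reweighting lowers the error bound from $\sqrt{s^k/m}$ to $m^{-1/2}+s^k/m$. For families with a hole of order $k$, no rule gains more than the square root of a logarithm.

Three questions remain. First, for $s^k\le m<s^k\log^2s$ and a hole of order $k$, Theorem~\ref{thm:lower} and Proposition~\ref{prop:proj} leave a factor of up to $\sqrt{\log\log s}$ for large $s$. Second, we have not found the rate for cyclic families all of whose holes have order less than $k$. Third, our bounds concern exact tables in the worst case, and the hard tables of Lemma~\ref{lem:gadget} have many zero entries. It would be useful to know the risk for a given set of tables, and for tables that are themselves estimated.

\appendix
\section{Auxiliary lemmas}

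\begin{lemma}[Distance to the constraint set]\label{lem:vc}
Let $v\ge0$ be a fixed function, and let $Q$ be the empirical law of $n$ i.i.d.\ draws from $\pi$. For every family $\cH$,
\[
\E\min_{\rho\in\Pi(A(v\pi))}\|vQ-\rho\|_1\lesssim\sqrt{S\,\pi(v^2)/n}.
\]
\end{lemma}

\begin{proof}
Every admissible $\rho$ has mass $\pi v$. Hence $\|vQ-\rho\|_1=2\|(vQ-\rho)_+\|_1+\pi v-Qv$, and $\pi v-Qv$ has mean zero. Let $V=\{\langle u,a\rangle:u\in\mathbb R^S\}$, a space of functions on $\cZ$ that contains the constants. The minimax theorem and linear programming duality give
\begin{align*}
\min_\rho\|(vQ-\rho)_+\|_1&=\max_{0\le f\le1}\Big(Q(vf)-\max_\rho\rho f\Big)\\
&=\max_{0\le f\le1}\ \max_{h\in V,\ h\ge f}\big(Q(vf)-\pi(vh)\big).
\end{align*}
For such $f$ and $h$ we have $f\le\min\{h,1\}\le h$ and $\min\{h,1\}=\int_0^11_{h>t}\,dt$. So the right side is at most $\sup_{h\in V}(Q-\pi)(v1_{h>0})$. The sets $\{h>0\}$ have VC dimension at most $S$. For such a class with envelope $v$, the uniform entropy bound \cite[Theorems 2.6.4 and 2.14.1]{VW} shows that the supremum has mean $\lesssim\sqrt{S\,\pi(v^2)/n}$.
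\end{proof}

The last lemma is due to Cohen et al.\ \cite{CLM}. We include a short proof.

\begin{lemma}[Reducing leverage]\label{lem:lev}
For every $L>0$ there is a function $\omega$ on the support of $\pi$, with values in $[0,1]$, such that $\pi(\omega<1)\le S/L$ and $\omega\,a^\top H_\omega^+a\le L$. Here $H_\omega=\int\omega\,aa^\top d\pi$.
\end{lemma}

\begin{proof}
For $\delta>0$, minimize $\log\det(H_\omega+\delta I)-L\int\log\omega\,d\pi$ over functions with values in $(0,1]$. A minimizer exists, because the objective tends to infinity when any value of $\omega$ tends to zero. The first-order conditions say that $\omega\,a^\top(H_\omega+\delta I)^{-1}a\le L$, with equality where $\omega<1$. Integrating gives $L\,\pi(\omega<1)\le S$. The inequality also reads $\omega\,aa^\top\preceq L(H_\omega+\delta I)$. Both properties pass to a subsequential limit as $\delta\to0$, and $\omega\,aa^\top\preceq LH_\omega$ implies the stated bound.
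\end{proof}

\end{document}
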